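# Tight Randomized Bounds for Online Routing and Generalized Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online load balancing when each job selects one of finitely many load vectors and the objective is a sum of machine costs. Network routing is the special case in which the machines are links and the options are paths. For arbitrary cost functions and an unrestricted number of machines, we characterize the guarantees that randomized algorithms can achieve against oblivious adversaries. We also show that every such guarantee can be achieved with independent random choices.

For convex costs of polynomial growth, with either arbitrary or unit loads, we give a one-dimensional formula for the optimal ratio. It is attained by an explicit algorithm that samples from a Wardrop equilibrium. For positive convex costs, the matching lower bound holds already in undirected networks with identical links. This determines the randomized competitive ratio of unsplittable routing with polynomial latencies of any degree and non-negative coefficients. For linear latencies it is 5 with arbitrary demands and 4 with unit demands. Our lower bounds use options that load many machines, so they do not determine the ratio on unrelated machines.

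## 1 Introduction

We consider the following *generalized load balancing* problem. There are $m$ machines, and machine $j$ has a cost function $f_j$. Jobs arrive one at a time, each with a finite set of *options*. An option is a vector $(w_1,\dots,w_m)$ with entries in $S\cup\{0\}$, where $S\subseteq(0,\infty)$ is a fixed set of allowed loads. An online algorithm must irrevocably select one option before the next job arrives. If the selected vectors sum to $(\ell_1,\dots,\ell_m)$, the cost is $\sum_j f_j(\ell_j)$. A randomized algorithm is $\gamma$-competitive against oblivious adversaries if, on every fixed input, its expected cost is at most $\gamma$ times the optimal cost.

Two special cases have shaped the subject. On *unrelated machines*, each option has a single non-zero entry. In *network routing*, the machines are the links of a graph, and a job is a demand that must be sent along one path between two given nodes. A link with latency function $\lambda$ contributes $f(x)=x\lambda(x)$ to the total latency.

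Most previous work concerns $f(x)=x^p$. We state all ratios for the sum of costs, so ratios for the $L_p$ norm are their $p$-th roots. Awerbuch et al. [3] analyzed the greedy algorithm on unrelated machines; see [2, 8] for routing. Caragiannis [6] proved that the optimal deterministic ratio on unrelated machines is $(2^{1/p}-1)^{-p}$. He also introduced the randomized algorithm Balance, which has ratio 5 for $p=2$ and, by numerical computation, at most $(1.222p)^p$ for integers $p\le137$. He noted that the method extends to routing. When jobs can be split, the ratio $p^p$ is achievable [8, 11].

Balance has an unusual design. For each job it sets up a non-atomic congestion game, computes an approximate Wardrop equilibrium [18], and uses the flows as probabilities. It never looks at the outcomes of its earlier choices. Caragiannis asked about the limits of randomization and proposed a systematic study of equilibria as a tool for online optimization.

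On unrelated machines, ignoring earlier outcomes has a price. For $p=2$, Borst and Kashaev [5] showed that independent choices cannot beat 5, while correlated choices achieve $4.9843$. Huang et al. [13] improved this to $4.69$. It is natural to expect similar gains for routing and for other cost functions.

We show that, in the general problem, there is no such gain for any cost function. Our results are as follows.

**Arbitrary costs (Section 3).** A guarantee is achievable for all numbers of machines if and only if a certain inequality about a single machine holds. In that case it is achievable with independent choices, by a limit of algorithms that sample from Wardrop equilibria. No convexity, monotonicity or continuity is assumed, and maximization problems are included. At this level of generality the upper bound is existential.

**Convex costs (Section 4).** Suppose that loads are either arbitrary or all equal to one, and that costs are convex with polynomial growth. The inequality then reduces to a variational problem about a Poisson process. We present an explicit optimal algorithm, called Reserve.

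**Networks (Section 5).** For positive convex costs, Reserve remains optimal among all randomized algorithms when the input is restricted to routing in undirected networks with identical links.

In particular, consider polynomial latencies of degree at most $p-1$ with non-negative coefficients. The optimal randomized ratio for routing is $p^p$ with unit demands and $\mathbb E[D_p^p]$ with arbitrary demands. Here $D_p$ is the generalized Dickman variable [17], whose $r$-th cumulant is $p/r$.

| Latency degree | Greedy bound | Optimal randomized, arbitrary demands | Optimal randomized, unit demands |
|---|---|---|---|
| 1 | 5.83 | 5 | 4 |
| 2 | 56.95 | 83/2 | 27 |
| 3 | 780.3 | 1447/3 | 256 |
| 4 | 13755 | 21628/3 | 3125 |

Thus the ratio 5 of Balance, which can be beaten on unrelated machines, is the right answer for networks.

We build on several earlier ideas. Kesselheim et al. [14] obtain upper bounds by combining the minimax theorem with averaging over, or sampling from, the posterior distribution of the offline solution. Our Theorem 3.1 supplies a converse: an adversary can force every algorithm to behave like posterior sampling. Its product construction is in the spirit of Feige's partition systems [9], and its duality argument resembles minimax proofs of calibration [10]. Differential equations characterize optimal ratios for fractional allocation in [7, 12]. Comparisons with Poisson variables govern offline approximation for convex costs [15, 16]. Using girth to control unintended paths in undirected graphs follows Andrews and Zhang [1].

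Section 2 contains definitions, and Section 6 discusses open problems.

## 2 Preliminaries

It is convenient to let the algorithm and the benchmark have different cost functions. Each machine $j$ comes with a known pair $(f_j,g_j)$ of real functions on $[0,\infty)$. An algorithm *meets* a family $\mathcal F$ of pairs if

$$\mathbb E\Big[\sum_j f_j(\ell_j)\Big]\le\sum_j g_j(\ell_j^*)\tag{2.1}$$

for every instance whose pairs belong to $\mathcal F$ and every offline solution, with loads $\ell_j^*$. The numbers of machines, jobs and options are finite but unrestricted. The pair $(f,\gamma f)$ expresses $\gamma$-competitiveness. The pair $(-u,-\gamma u)$ expresses that the algorithm collects a $\gamma$ fraction of the optimal utility.

An algorithm is *independent* if it samples the option of each job independently, from a distribution determined by the input seen so far. We write $[k]=\{1,\dots,k\}$, and $\mathrm{Po}(s)$ for a Poisson variable of mean $s$. Random variables appearing in a sum are independent unless stated otherwise.

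**LEMMA 2.1.** *Suppose that each option $o$ has a latency $\lambda_o(q)$ that depends continuously on a distribution $q$ over the options. Then there is a Wardrop equilibrium, that is, a distribution $q$ with $\sum_o q_o\lambda_o(q)\le\lambda_{o'}(q)$ for every option $o'$.*

*Proof.* Map $q$ to the Euclidean projection of $q-\lambda(q)$ onto the simplex. This map has a fixed point by Brouwer's theorem, and every fixed point is an equilibrium. ∎

We write $X\preceq X'$ if $\mathbb E\psi(X)\le\mathbb E\psi(X')$ for all convex $\psi$. This order is preserved by adding independent variables.

**LEMMA 2.2.**

1. *If $V$ takes finitely many values $w>0$ with probabilities $x_w$, and is zero otherwise, then $V\preceq\sum_w w\,\mathrm{Po}(x_w)$.*
2. *If $0<w\le y$, then $w\,\mathrm{Po}(s)\preceq y\,\mathrm{Po}(sw/y)$.*
3. *If $V$ is a non-negative integer variable of mean $q\le1$, then $\mathrm{Bernoulli}(q)\preceq V$.*

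*Proof.* For the first claim, the right-hand side is a sum of $\mathrm{Po}(1)$ copies of $V$. The sequence $r\mapsto\mathbb E\psi(V_1+\dots+V_r)$ is convex, so Jensen's inequality applies. For the second, replace each summand $w$ by $y\cdot\mathrm{Bernoulli}(w/y)$, which has the same mean. The third follows from $\psi(r)\ge\psi(0)+r(\psi(1)-\psi(0))$ for integers $r\ge0$. ∎

## 3 Arbitrary cost functions

A *scenario* is a finitely supported joint distribution of signals $\sigma_1,\dots,\sigma_n$ and loads $y_1,\dots,y_n\in S\cup\{0\}$. Given all the signals, draw $z_1,\dots,z_n$ independently, where $z_i$ has the conditional distribution of $y_i$ given $\sigma_1,\dots,\sigma_i$. One should think of $y_i$ as the load that the offline solution puts on a machine at step $i$, and of $z_i$ as a fresh guess of it.

We call $(f,g)$ *admissible* if every scenario satisfies

$$\mathbb E f(z_1+\dots+z_n)\le\mathbb E g(y_1+\dots+y_n).\tag{3.1}$$

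**THEOREM 3.1.** *For every load set $S$ and every family $\mathcal F$ of pairs, the following are equivalent for generalized load balancing.*

1. *Some randomized online algorithm meets $\mathcal F$.*
2. *Every pair in $\mathcal F$ is admissible.*
3. *Some independent online algorithm meets $\mathcal F$.*

*Proof.* Clearly, the third statement implies the first.

**The first statement implies the second.** Suppose that a scenario violates (3.1) for some $(f,g)\in\mathcal F$. On a fixed support, both sides are continuous in the probabilities, so we may assume that these are rational. Put $\sigma_{n+1}=(y_1,\dots,y_n)$.

Take a complete $K$-ary tree with levels $1,\dots,n+1$, and label it randomly as follows. The root receives a sample of $\sigma_1$. Each child of a node at level $i$ independently receives a sample of $\sigma_{i+1}$, conditioned on $\sigma_1,\dots,\sigma_i$ being the labels of its ancestors. In particular, each leaf is labeled by a vector of $n$ loads.

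The machines are the possible labelings of the whole tree, each repeated in proportion to its probability. All have the pair $(f,g)$. An average over the machines is therefore an expectation over the random labeling.

Each node $v$ at level $i\le n$ defines a job, whose options are the leaves below $v$. The option corresponding to a leaf puts on each machine the $i$-th coordinate of that machine's label at the leaf.

The adversary picks a uniformly random root-to-leaf path $v_1,\dots,v_{n+1}$ and presents the jobs $v_1,\dots,v_n$. Offline, the leaf $v_{n+1}$ can be selected for every job. Whatever the path is, the average value of $g$ for this solution is $\mathbb Eg(\sum_i y_i)$.

Now fix a deterministic online algorithm, and let $u_i$ be the leaf it selects for job $v_i$. This choice is made before $v_{i+1}$ is revealed. Hence, with probability $(1-1/K)^n$, no $u_i$ lies in the subtree of $v_{i+1}$.

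For a path with this property, the leaves $u_1,\dots,u_n$ lie in disjoint subtrees that hang off the path at $v_1,\dots,v_n$. Given the labels on the path, their labels are thus independent, and the label of $u_i$ is distributed as $(y_1,\dots,y_n)$ given $\sigma_1,\dots,\sigma_i$. The average cost of a machine is then exactly $\mathbb Ef(\sum_i z_i)$.

On the remaining paths the average cost is bounded independently of $K$, because only finitely many total loads can occur. For large $K$, every deterministic algorithm therefore violates (2.1) in expectation over the path. Consequently, every randomized algorithm violates it on some fixed path.

**The second statement implies the third.** We first fix a bound $n$ on the number of jobs and a finite set $A\subseteq S\cup\{0\}$ containing zero. Let $\Delta$ be the simplex of distributions on $A$, and let $\mathbf 1_a\in\Delta$ be the point mass at $a$. For $x=(x_1,\dots,x_n)\in\Delta^n$, let $F(x)$ be the expectation of $f$ at a sum of independent samples from $x_1,\dots,x_n$. The next lemma provides the latency functions.

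**LEMMA 3.1.** *If $(f,g)$ is admissible and $\epsilon>0$, there are continuous maps $c_i:\Delta^i\to\mathbb R^A$ such that, for all $x\in\Delta^n$ and $y\in A^n$,*

$$F(x)+\sum_i\langle c_i(x_1,\dots,x_i),\mathbf 1_{y_i}-x_i\rangle-g\Big(\sum_i y_i\Big)\le\epsilon.\tag{3.2}$$

*Proof.* Let $B$ bound $|f|$ on sums of $n$ elements of $A$. Then

$$|F(x)-F(x')|\le B\sum_i\|x_i-x_i'\|_1.$$

Triangulate $\Delta$ into simplices of $\ell_1$-diameter at most $\delta$, and let $V$ be the finite vertex set. Consider the zero-sum game in which the minimizer picks maps $c_i:V^i\to[-B,B]^A$ and the maximizer picks $(x,y)\in V^n\times A^n$. The payoff is the left-hand side of (3.2).

A mixed strategy of the maximizer is a scenario with signals $x_i$. Let $x_i'$ be the conditional distribution of $y_i$ given $x_1,\dots,x_i$. The response $c_i=-B\,\mathrm{sign}(x_i'-x_i)$, taken coordinatewise, has expected payoff

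$$\mathbb E\Big[F(x)-B\sum_i\|x_i'-x_i\|_1-g\Big(\sum_i y_i\Big)\Big]\le\mathbb EF(x')-\mathbb Eg\Big(\sum_i y_i\Big)\le0.$$

The last inequality is (3.1). The payoff is affine in the maps $c_i$, which range over a compact convex set. By the minimax theorem, a single choice of these maps has non-positive payoff against every $(x,y)\in V^n\times A^n$.

For general $x$, round each $x_i$ independently to a vertex $\hat x_i$ of its simplex, using its barycentric coordinates as probabilities. Extend $c_i$ by

$$c_i(x_1,\dots,x_i)=\mathbb E\,c_i(\hat x_1,\dots,\hat x_i).$$

This extension is continuous, and $\mathbb EF(\hat x)=F(x)$ by multilinearity. Take expectations in the inequality for $\hat x$. Replacing $\hat x_i$ by $x_i$ in the second argument of each inner product costs at most $B\delta$. Thus (3.2) holds once $nB\delta\le\epsilon$. ∎

Give each machine $j$ the maps $c_{ij}$ of the lemma. When job $i$ arrives, a distribution $q$ over its options induces a distribution $x_{ij}(q)$ of the load on machine $j$. Define the latency of option $w$ as

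$$\sum_j\langle c_{ij}(x_{1j},\dots,x_{i-1,j},x_{ij}(q)),\mathbf 1_{w_j}\rangle.$$

The algorithm samples independently from a Wardrop equilibrium of these latencies. If the offline solution selects $(y_{i1},\dots,y_{im})$, the equilibrium condition says that

$$\sum_j\langle c_{ij},\mathbf 1_{y_{ij}}-x_{ij}\rangle\ge0.$$

Summing (3.2) over the machines gives (2.1) with additive error $m\epsilon$. Inputs with fewer than $n$ jobs are covered by padding them with jobs whose only option is zero.

It remains to remove the error and the restrictions on $n$ and $A$. An independent algorithm is a point in a product of finite-dimensional simplices, one for each finite input prefix. This product is compact. For each instance, offline solution and $\eta>0$, the algorithms satisfying (2.1) with error at most $\eta$ form a closed set. Finitely many instances involve only finitely many loads, jobs and machines, so any finitely many of these sets intersect by the construction above. Hence all of them have a common point, which is an independent algorithm meeting $\mathcal F$. ∎

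## 4 Convex cost functions

We now identify the worst scenarios for convex costs and give explicit latencies. We treat two models together. In the *weighted model*, $S=(0,\infty)$ and we put $\mathcal Y=(0,\infty)$. In the *unit model*, $S=\{1\}$ and we put $\mathcal Y=\{1,2,\dots\}$.

A *profile* is a function $Y$ on $[0,\infty)$ that has finitely many steps, takes values in $\mathcal Y$ on some interval $[0,\theta)$, and is zero afterwards. We allow $\theta=0$. A profile defines a random process $Z_t$:

- In the weighted model, $Z_t$ is the sum of $Y(s)$ over the points $s<t$ of a Poisson process of rate one.
- In the unit model, $Z_t$ is the number of points before time $t$ in a Poisson process of rate $Y(s)$.

Let $T$ be an independent exponential variable of mean one.

**THEOREM 4.1.** *In either model, let $f$ be continuous and convex with $|f|$ of at most polynomial growth, let $g$ be any real function, and let $f(0)=g(0)=0$. Then $(f,g)$ is admissible if and only if*

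$$\mathbb Ef(Z_T)\le\mathbb Eg(Y(T))\quad\text{for every profile }Y.\tag{4.1}$$

*Algorithm Reserve, defined below, meets the family of all pairs that satisfy these conditions.*

*Proof.* We first show that (4.1) is necessary. Given a non-zero profile and a large integer $k$, put $n=\lceil k\theta\rceil$ and $Y_i=Y((i-1)/k)$ for $i\in[n]$. Round $i$ consists of $b_i$ steps of size $w_i$, where

$$(b_i,w_i)=(1,Y_i)\ \text{ in the weighted model},\qquad(b_i,w_i)=(Y_i,1)\ \text{ in the unit model}.\tag{4.2}$$

Let $\nu$ be the index of the first success in independent trials with success probability $1/k$. The offline load is $w_\nu$ at each step of round $\nu$ and zero at all other steps. The signals in round $i$ reveal only whether $\nu\ge i$.

The guesses then sum to $\sum_{i\le\min(\nu,n)}w_i\,\mathrm{Binomial}(b_i,1/k)$. As $k\to\infty$, this converges in distribution to $Z_T$, and each of its moments stays bounded. The offline total takes values in a fixed finite set and converges in distribution to $Y(T)$. Hence (3.1) implies (4.1).

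For the converse, by Theorem 3.1 it suffices to present the algorithm.

**The algorithm.** For a machine with pair $(f,g)$, define the *price* of a load $w\in S$ at *reserve* $\Lambda$ by

$$c(w,\Lambda)=\inf_{y\in\mathcal Y,\ y\ge w}\ \frac wy\,\big(\Lambda+g(y)\big),\qquad c(0,\Lambda)=0.\tag{4.3}$$

We will see that the price is finite. It is non-decreasing and 1-Lipschitz in $\Lambda$, since each expression in the infimum is.

Each machine stores a reserve $\Lambda$ and the distribution of a *virtual load* $X$. Both are initially zero. To *process mass $x$ of size $w$*, put $\varphi(s)=\mathbb Ef(X+w\,\mathrm{Po}(s))$, which is a smooth function of $s$. Starting from the current reserve, solve

$$\Lambda'(s)=c(w,\Lambda(s))-\varphi'(s),\qquad0\le s\le x.\tag{4.4}$$

Then replace $\Lambda$ by $\Lambda(x)$ and $X$ by $X+w\,\mathrm{Po}(x)$. In words, the machine collects the price, pays for the increase in its expected virtual cost, and saves the difference.

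When a job arrives, a distribution $q$ over its options gives each machine $j$ a probability $x_{jw}$ of receiving each size $w>0$. Let $\Lambda_j(q)$ be the reserve that results from processing these masses in increasing order of $w$. It depends continuously on $q$. Reserve assigns to the option $(w_1,\dots,w_m)$ the latency

$$\sum_j c_j(w_j,\Lambda_j(q)).$$

It finds a Wardrop equilibrium $q$, updates the machines accordingly, and samples an option independently from $q$.

**The analysis.** Condition (4.1) is used only in the following lemma.

**LEMMA 4.1.** *If (4.1) holds, then prices are finite and the reserve never decreases, whatever masses are processed.*

*Proof.* For a virtual load $X$, define

$$R(X)=\sup_Y\ \big\{\mathbb Ef(X+Z_T)-\mathbb Ef(X)-\mathbb Eg(Y(T))\big\}.$$

The zero profile gives $R(X)\ge0$, and (4.1) gives $R(0)=0$. Since $f$ is convex, adding an independent non-negative variable to $X$ cannot decrease $R(X)$. We show by induction over the processing operations that $R(X)\le\Lambda$.

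Consider an operation of size $w$. Put $r(s)=R(X+w\,\mathrm{Po}(s))$ and $\Phi(s)=r(s)+\varphi(s)$. Then $r$ is non-decreasing and $r(0)\le\Lambda(0)<\infty$.

Fix $y\in\mathcal Y$ with $y\ge w$, and let $a=w/y$. Prepend to an arbitrary profile a step of height $y$ and duration $ah$. By time $au\le ah$, the new step has generated a load that dominates $w\,\mathrm{Po}(u)$ in the convex order. In the weighted model this is Lemma 2.2(2), and in the unit model the two distributions coincide. Using the memorylessness of $T$ and taking the supremum over the original profile, we obtain

$$\Phi(s)\ge\int_0^h ae^{-au}\big(\varphi(s+u)-g(y)\big)\,du+e^{-ah}\Phi(s+h).\tag{4.5}$$

Taking $s=0$ shows that $\Phi$ is bounded on bounded intervals. On such intervals, (4.5) then gives $\Phi(s+h)-\Phi(s)\le O(h)$. Monotonicity of $r$ gives $\Phi(s+h)-\Phi(s)\ge\varphi(s+h)-\varphi(s)$. Thus $\Phi$ and $r$ are locally Lipschitz.

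At each point of differentiability, letting $h\to0$ in (4.5) yields $\Phi'\le a(r+g(y))$. Taking the infimum over $y$ gives

$$0\le r'(s)\le c(w,r(s))-\varphi'(s)\quad\text{for almost all }s.\tag{4.6}$$

In particular, $c(w,\cdot)$ is finite at one point, and hence everywhere.

By (4.4) and (4.6), we have $(r-\Lambda)'\le\max\{r-\Lambda,0\}$ almost everywhere. Grönwall's inequality gives $r(s)\le\Lambda(s)$ for all $s$, which completes the induction. Finally,

$$\Lambda'=c(w,\Lambda)-\varphi'\ge c(w,r)-\varphi'\ge0$$

almost everywhere. ∎

Let $\Lambda_{ij}$ and $X_{ij}$ describe machine $j$ after job $i$, and suppose that there are $n$ jobs. By (4.4) and the lemma, job $i$ increases the quantity $\Lambda+\mathbb Ef_j(X)$ of machine $j$ by at most $\sum_w x_{jw}c_j(w,\Lambda_{ij})$.

The sum of these bounds over the machines is the average latency at the equilibrium. It is therefore at most the latency of the offline option $(y_{i1},\dots,y_{im})$. Summing over the jobs and using $\Lambda_{ij}\le\Lambda_{nj}$, we get

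$$\sum_j\big(\Lambda_{nj}+\mathbb Ef_j(X_{nj})\big)\le\sum_j\sum_i c_j(y_{ij},\Lambda_{nj})\le\sum_j\big(\Lambda_{nj}+g_j(\ell_j^*)\big).$$

For the last inequality, take $y=\ell_j^*$ in (4.3) if $\ell_j^*>0$, and use $\Lambda_{nj}\ge0$ otherwise.

The reserves cancel. By independence and Lemma 2.2(1), we have $\ell_j\preceq X_{nj}$, and (2.1) follows. ∎

In routing, a job has the same size on all links of a path. The latency of a link is then a non-decreasing function of its own flow, so the equilibrium is a minimum convex-cost flow [4]. If $f$ is a polynomial of degree $p$, a link needs to store only its reserve and the first $p$ cumulants of its virtual load.

Call $f$ a *positive convex cost* if it is convex, $f(0)=0$, and $f(x)>0$ for $x>0$. For such a function, define

$$\Gamma(f)=\sup_{Y\ne0}\frac{\mathbb Ef(Z_T)}{\mathbb Ef(Y(T))}.\tag{4.7}$$

For a constant profile of height $y$ and length tending to infinity, $\Pr[Z_T\ge2y]$ tends to $1/4$ in the weighted model and to $(y/(y+1))^{2y}\ge e^{-2}$ in the unit model. Thus $f(2y)\le e^2\Gamma(f)f(y)$, and finiteness of $\Gamma(f)$ implies polynomial growth. It follows that Reserve, run with $g_j=\Gamma(f_j)f_j$, is $\max_j\Gamma(f_j)$-competitive whenever this number is finite.

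We next evaluate (4.7) for polynomials. Let $s_1<s_2<\cdots$ be the points of a Poisson process of rate one, and put $\pi_k=e^{-s_k/p}$ and $D_p=\sum_k\pi_k$.

**COROLLARY 4.1.** *Let $f$ be a positive convex cost.*

1. *In the weighted model, suppose that $p\ge1$ and $f(\lambda x)\le\lambda^pf(x)$ for all $\lambda\ge1$ and $x\ge0$. Then $\Gamma(f)\le\mathbb E[D_p^p]$.*
2. *In the unit model, suppose that $f$ is a polynomial with non-negative coefficients and degree at most the integer $p$. Then $\Gamma(f)\le p^p$.*

*Both bounds are equalities for $f(x)=x^p$.*

*Proof.* For the first claim, extend $Y$ by zero to negative arguments. Looking backwards from $T$, we see that $Z_T$ is distributed as $\sum_kY(T-s_k)$, with the points $s_k$ independent of $T$. Jensen's inequality with weights $\pi_k/D_p$ gives

$$f\Big(\sum_kY(T-s_k)\Big)\le\sum_k\Big(\frac{D_p}{\pi_k}\Big)^{p-1}f(Y(T-s_k)).$$

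The expectation of $f(Y(T-s_k))$ over $T$ equals $\pi_k^p\,\mathbb Ef(Y(T))$. The upper bound follows.

For $f(x)=x^p$, use step approximations to $Y(t)=e^{t/p}$ on $[0,\theta)$. In the limit, the denominator of (4.7) is $\theta$ and the numerator is at least

$$\int_0^\theta\mathbb E\Big[\Big(\sum_{s_k<t}\pi_k\Big)^p\Big]dt.$$

Letting $\theta\to\infty$ proves equality.

For the second claim, (4.1) is linear in $(f,g)$, so it suffices to treat $f(x)=x^p$. If $p=1$, then $\mathbb EZ_T=\mathbb EY(T)$. Let $p\ge2$, and put $\beta=(p-1)/2$ and $\mu_p(A)=\mathbb E[\mathrm{Po}(A)^p]$. Induction on $p$, Minkowski's inequality and the AM–GM inequality give

$$\mu_p(A)=A\,\mathbb E[(\mathrm{Po}(A)+1)^{p-1}]\le A(A+p/2)^{p-1}\le(A+\beta)^p.$$

Define $\Psi(A)=p(A+\beta)^p$ for $A\ge1/2$, and extend it linearly on $[0,1/2]$ with $\Psi(0)=0$. We claim that, for every integer $y\ge0$,

$$y\Psi'(A)-\Psi(A)\le p^py^p-\mu_p(A).\tag{4.8}$$

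On the linear part, the slope is $p^{p+1}/2^{p-1}\le p^p$, and $\Psi\ge\mu_p$ because $\mu_p$ is convex. On the other part, (4.8) follows from Young's inequality in the form

$$p^2y(A+\beta)^{p-1}\le(py)^p+(p-1)(A+\beta)^p.$$

Put $A_t=\int_0^tY(s)\,ds$. The derivative of $e^{-t}\Psi(A_t)$ integrates to zero over $[0,\infty)$. By (4.8),

$$\mathbb E[Z_T^p]=\mathbb E\mu_p(A_T)\le p^p\,\mathbb E[Y(T)^p].$$

For equality, take $Y(t)=\lceil e^{t/p}\rceil$ on $[0,\theta)$, use $\mu_p(A)\ge A^p$, and let $\theta\to\infty$. ∎

The weighted values in the introduction are the moments determined by the cumulants $p/r$. Moreover,

$$\mathbb Ee^{uD_p}=\exp\Big(p\int_0^u\frac{e^v-1}{v}\,dv\Big).$$

Applying $x^p\le(p/(eu))^pe^{ux}$ with $u=\ln2$ gives $\mathbb E[D_p^p]^{1/p}<1.2226p$ for all $p\ge1$. This is consistent with the constant computed for Balance in [6].

## 5 Network routing

The options used in Section 3 are not the paths of a network. If we simply join their machines into paths, an algorithm can switch between these paths or take shortcuts. We now show that the lower bound for positive convex costs nevertheless survives.

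**THEOREM 5.1.** *Let $f$ be a positive convex cost, and consider either arbitrary or unit demands. The optimal competitive ratio of randomized online routing against oblivious adversaries, over all networks whose links have cost $f$, is $\Gamma(f)$. This holds for both directed and undirected networks, even if the network is known in advance.*

*Proof.* The upper bound was proved in Section 4. For the lower bound, fix a non-zero profile and $\epsilon>0$. Define $n$, $Y_i$, $b_i$ and $w_i$ as in (4.2), with $k>\max_ib_i$. Put

$$F=f\Big(\sum_iY_i\Big),\qquad C=\frac{F}{f(\min_iw_i)}.$$

We will choose large integers $H$, $M$, $G$ and $N$, in this order.

**The network.** For each $(e,h,j)\in[k]^n\times[M]\times[N]$, create a *segment*, which is a path of $H$ links. There are $Q=k^nMN$ disjoint segments, and we call $e$ the *type* of the segment.

For each $i\in[n]$, each prefix $v=(a_1,\dots,a_{i-1})\in[k]^{i-1}$ and each $j\in[N]$, create a *pair* $(v,j)$ of new terminal nodes. A type $e$ is *alive* at $v$ if $e_t\ne a_t$ for all $t<i$.

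For every prefix $v$ of length $i-1$, every type $e$ alive at $v$ and every $h\in[M]$, choose a permutation $\pi_{v,e,h}$ of $[N]$. Assign segment $(e,h,j)$ to *chain* number $e_i$ of the pair $(v,\pi_{v,e,h}(j))$. Join the segments of each chain, in any order, into a path between the two terminals, using new links called *connectors*.

Each pair is thus joined by $k$ internally disjoint chains, and each chain contains between $M$ and $k^nM$ segments. The *incidence graph* joins each pair to the segments of its chains.

**The input.** The adversary picks $a\in[k]^n$ uniformly at random. In round $i$ it presents $b_i$ demands of size $w_i$ for each of the $N$ pairs with prefix $(a_1,\dots,a_{i-1})$.

Offline, all demands of round $i$ can use chain $a_i$. A segment of type $e$ is then used only in the first round with $e_i=a_i$, if there is one. Including the connectors, the optimal cost is at most $(H+2)QB_k$, where

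$$B_k=\sum_{i=1}^n\frac1k\Big(1-\frac1k\Big)^{i-1}f(Y_i).\tag{5.1}$$

**Choosing the permutations.** For fixed $a$, a *labeling* gives each presented demand a chain number. Its *nominal cost* is the average, over the segments, of $f$ at the load obtained by routing every demand along its labeled chain. This cost lies in $[0,F]$.

Let $\rho_i$ be the fraction of the demands of round $i$ that have label $a_i$, and put $q_i=b_i(1-\rho_i)/(k-1)\le1$. With $\nu$ as in Section 4, define the multilinear function

$$P(q)=\mathbb Ef\Big(\sum_{i\le n,\ i<\nu}w_i\,\mathrm{Bernoulli}(q_i)\Big).$$

Fix $a$ and a labeling, and choose the permutations independently and uniformly. Consider a uniformly random segment, and condition on the first index at which its type agrees with $a$, or on there being none. Its earlier digits $e_i$ are independent and uniform on $[k]\setminus\{a_i\}$. The pairs to which it belongs in those rounds are also independent and uniform. Hence the numbers of demands it receives in those rounds are independent integer variables with means $q_i$. By Lemma 2.2(3) and monotonicity of $f$, the expected nominal cost is at least $P(q)$.

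There are at most $k^{2n}M$ permutations. A transposition in one of them changes the nominal cost by at most $2F/Q$. Expose their values one at a time. By Azuma's inequality, the nominal cost is below $P(q)-\epsilon$ with probability at most

$$\exp\big(-\epsilon^2MN/(8F^2)\big).$$

There are only $k^{n+N\sum_ib_i}$ choices of $a$ and a labeling. For sufficiently large $M$, the following therefore holds with probability tending to one as $N\to\infty$:

$$\text{for every }a,\text{ every labeling has nominal cost at least }P(q)-\epsilon.\tag{5.2}$$

Call a pair *good* if its neighborhood of radius $2G+2$ in the incidence graph is a tree. The degrees in this graph do not depend on $N$. Exploring such a neighborhood exposes a bounded number of permutation values, so it finds a cycle with probability $O(1/N)$. We can thus fix permutations for which (5.2) holds and only $o(N)$ pairs are not good. This fixes the network before $a$ is drawn.

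**Short paths follow chains.** Consider a simple path with at most $G$ links between the terminals of a good pair. Let $\Theta$ be the union of the chains of this pair. An *excursion* is a subpath that has its ends in $\Theta$ but has no link or inner node in $\Theta$.

Each excursion joins the two ends of a single segment. Indeed, only ends of segments touch links outside $\Theta$, and an excursion between different segments would give a cycle in the neighborhood of the pair. Replacing every excursion by the segment it bypasses gives a simple path between the terminals in $\Theta$, which must be a chain.

Moreover, every excursion has at least $M$ links. Its first link is a connector of another pair, whose union of chains $\Theta'$ contains the bypassed segment. Apply the same replacement argument to the excursion, now relative to $\Theta'$. We obtain a simple path in $\Theta'$ that joins the ends of the bypassed segment without using that segment. Such a path contains a whole other chain of $\Theta'$. All connectors of that chain belong to the original excursion, and there are at least $M$ of them.

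**The cost of an online algorithm.** Fix a deterministic online algorithm. If it routes a demand of a good pair along at most $G$ links, label the demand by the chain just described. Give label 1 to all other demands. The labels in round $i$ depend only on $a_1,\dots,a_{i-1}$.

We claim that, for every $a$,

$$\text{cost of the algorithm}\ge HQ\,(\text{nominal cost}-\epsilon F).\tag{5.3}$$

This is immediate if the cost is at least $HQF$. Otherwise, since $f$ is superadditive, the chosen paths have at most $CHQ$ links in total.

Call a segment *spoiled* if it belongs to the labeled chain of some demand whose path does not traverse it. Excursions spoil at most $CHQ/M$ segments. At most $CHQ/G+o(N)$ demands have a long path or a pair that is not good, and each of them spoils at most $k^nM$ segments. Choosing $M$, then $G$, and then $N$ sufficiently large leaves at most $\epsilon Q$ spoiled segments. Every link of an unspoiled segment carries at least its nominal load, which proves (5.3).

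Since $a_i$ is uniform and is unknown during round $i$,

$$\mathbb E[q_i\mid a_1,\dots,a_{i-1}]=\frac{b_i(1-1/k)}{k-1}=\frac{b_i}k.$$

Also, $q_i$ is determined by $a_1,\dots,a_i$. As $P$ is multilinear, successive conditioning gives $\mathbb EP(q)=A_k$, where $A_k=P(b_1/k,\dots,b_n/k)$.

By (5.1)–(5.3) and averaging over its random choices, every randomized algorithm has competitive ratio at least

$$\frac H{H+2}\cdot\frac{A_k-\epsilon-\epsilon F}{B_k}.$$

Let $\epsilon\to0$ and $H\to\infty$ with $k$ fixed. Then let $k\to\infty$. We have $B_k\to\mathbb Ef(Y(T))$, and Poisson convergence together with Fatou's lemma gives $\liminf A_k\ge\mathbb Ef(Z_T)$. Taking the supremum over profiles proves the bound for undirected networks.

For directed networks, orient each segment and build the chains consistently with these orientations. This preserves the offline solution and only restricts the algorithm. ∎

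Combining Theorem 5.1 with Corollary 4.1 gives the values stated in the introduction.

**COROLLARY 5.1.** *Consider online unsplittable routing to minimize total latency, where the latencies are polynomials of degree at most $p-1$ with non-negative coefficients. In both directed and undirected networks, the optimal randomized competitive ratio against oblivious adversaries is $\mathbb E[D_p^p]$ for arbitrary demands and $p^p$ for unit demands.*

## 6 Extensions and open problems

The proof of Theorem 3.1 does not use the fact that the loads on a machine are added. It applies unchanged when options place arbitrary types of items on the machines and each cost is a function of the sequence of items received. Theorem 4.1 also covers the maximization of continuous concave utilities with $u(0)=0$ and polynomial growth, through the pairs $(-u,-\gamma u)$.

We have not determined the randomized ratio on unrelated machines. Our upper bounds apply there, but the results of [5, 13] show that they need not be tight. It would be interesting to know how quickly the advantage of correlated choices disappears as options are allowed to load more machines, and whether it persists in planar networks.

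We have analyzed exact equilibria and have not addressed numerical precision or running time. For non-convex costs, our latencies come from the minimax theorem, and we do not know when they have a short description. Finally, we do not know whether deterministic algorithms admit a single-machine characterization as general as Theorem 3.1.
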